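\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zs}{z^{\star}}
\newcommand{\mh}{\widehat m}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{Sample-Optimal Parameter Estimation of\\ Truncated Boolean Product Distributions in Polynomial Time}
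\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a Boolean product distribution on $\{0,1\}^d$ from samples conditioned on an arbitrary set $S$ of mass at least $\alpha$, given by a membership oracle. If the truncated distribution has anti-concentration parameter $\lambda$, the algorithm of Fotakis, Kalavasis and Tzamos estimates the natural parameters within distance $\eps$ from $(1/\alpha)^{\poly(1/\lambda)}\cdot\tO(d/\eps^2)$ samples. They ask whether $\lambda=1/\poly(d)$ can be handled efficiently.

We show that it can. Under the same assumptions, $\tO((d/\lambda+1/\lambda^4)/\eps^2)$ samples suffice, with only a polylogarithmic dependence on $1/\alpha$. The running time is polynomial in $d$, $1/\lambda$ and $1/\eps$, and nearly linear in $1/\alpha$. More precisely, let $\Sigma$ be the covariance matrix of the truncated distribution. Once $\eps$ is below an inverse logarithm of the other parameters, our algorithm needs $O(\tr(\Sigma^{-1})/\eps^2)$ samples, which is optimal up to an absolute constant around every instance. If $\Sigma\succeq\sigma I$, it makes $\tO(d/(\alpha\sigma\eps^2))$ membership queries, and we prove a lower bound that matches this up to logarithmic factors.
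\end{abstract}

\section{Introduction}

A sample is truncated when it is recorded only if it falls in some set $S$. The question is then whether the original distribution can be recovered from the part of it that we see. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} gave an efficient algorithm for high-dimensional Gaussians, based on Stochastic Gradient Descent (SGD) on the negative log-likelihood. In their setting, a lower bound on the mass of $S$ already forces the truncated distribution to vary in every direction.

This fails on the Boolean hypercube, where a hyperplane can carry half of the mass. Fotakis, Kalavasis and Tzamos \cite{FKT20}, who introduced the discrete problem, therefore added an anti-concentration assumption with a parameter $\lambda$. Their main theorem \cite[Theorem~4]{FKT20} estimates the natural parameters of a Boolean product distribution within distance $\eps$ from
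\[
\poly(1/\alpha)^{\poly(1/\lambda)}\cdot\tO(d/\eps^2)
\]
samples and membership queries, where $\alpha$ is the mass of $S$. Their lower bound is only $\Omega(1/\lambda)$, and they ask for an algorithm that works when $\lambda$ is inverse polynomial in $d$. Chauhan and Panageas \cite{CP26} recently raised the same question again.

\paragraph{Our Setting.}
We keep the model of \cite{FKT20}. The unknown product distribution $\D(\zs)$ has natural parameters $\zs_i=\log\frac{p_i}{1-p_i}$. We receive samples from its truncation $\D_S(\zs)$, we may query membership in $S$, and we seek $\widehat z$ with $\|\widehat z-\zs\|_2\le\eps$. We write $\Sigma$ for the covariance matrix of $\D_S(\zs)$, which is also the Fisher information of one sample, and we set $\tau=\tr(\Sigma^{-1})$. Our algorithm only needs $\Sigma\succeq\sigma I$ for some known $\sigma>0$. Anti-concentration gives this with $\sigma=\lambda^3$. The notation $\tO$ hides factors polylogarithmic in $d$, $1/\alpha$, $1/\sigma$ and $1/\eps$.

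\paragraph{Our Contributions.}
Our first result answers the question above (Corollary~\ref{cor:main}).

\begin{inftheorem}
Under the assumptions of \cite[Theorem~4]{FKT20}, we can estimate $\zs$ within distance $\eps$ from $\tO((d/\lambda+1/\lambda^{4})/\eps^2)$ samples, in time $\poly(d,1/\lambda,1/\eps,\log(1/\alpha))/\alpha$.
\end{inftheorem}

The term $d/(\lambda\eps^2)$ is necessary even without truncation. For learning in total variation distance, the coefficient of $1/\eps^2$ drops to $O(d+\log(2/\alpha)/\lambda^3)$. Thus, at high accuracy, poor anti-concentration is an additive cost that does not multiply the dimension. The bound on the parameters follows from a characterization that holds instance by instance (Theorems~\ref{thm:samples} and~\ref{thm:main}).

\begin{inftheorem}
Let $\eps\le c/\log(d/(\alpha\sigma))$. Our algorithm achieves error $\eps$ from $O(\tau/\eps^2)$ samples. For every $S$ and $\zs$, any estimator that achieves error $\eps$ throughout the ball of radius $10\eps$ around $\zs$ needs $\Omega(\tau/\eps^2)$ samples. All the constants are absolute.
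\end{inftheorem}

The mass of $S$ has little effect on the number of samples, but it does govern the number of membership queries (Theorems~\ref{thm:queries} and~\ref{thm:main}).

\begin{inftheorem}
Our algorithm makes $\tO((\tau/\eps^2+d/\sigma)/\alpha)\le\tO(d/(\alpha\sigma\eps^2))$ queries. For $\alpha$ and $\sigma$ below absolute constants, any algorithm that uses $n$ samples, where $\log(dn/\alpha)\le c\min\{\sigma d,1/\eps^2\}$, needs $\Omega(d/(\alpha\sigma\eps^2))$ queries in the worst case.
\end{inftheorem}

The exponential loss in \cite{FKT20} comes from requiring large mass and strong convexity at every point of a ball of radius $\poly(1/\lambda)$. We need these properties only very close to $\zs$, because of three ingredients.
\begin{description}
\item[Capped rejection sampling.] If $\tO(1/\alpha)$ draws from the current model all miss $S$, we use an \emph{untruncated} draw in the gradient. The gradient is then biased, but whenever the bias is not negligible it points towards the optimum (Lemma~\ref{lem:gradient}).
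\item[Quadratic growth.] On an explicit convex region, the negative log-likelihood is at least its quadratic approximation at the optimum divided by a polylogarithmic factor (Lemma~\ref{lem:growth}).
\item[A martingale of Newton steps.] We analyze the maximum likelihood estimator by revealing the samples one at a time and taking a Newton step for each. A variance bound for quadratic forms controls the accumulated error. This gives the Cram\'er--Rao rate as soon as the number of samples exceeds $\tau$ by a polylogarithmic factor (Lemma~\ref{lem:mle}).
\end{description}

\paragraph{Related Work.}
The closest work is \cite{FKT20}. We retain its objective and its initial point, both adapted from \cite{DGTZ18}. That paper also treats \emph{fat} sets, in which single coordinates can often be flipped. Chauhan and Panageas \cite{CP26} sharpen those bounds and extend them to flips of $k$ coordinates, in time $d^{O(k)}$. These results need no lower bound on the mass, but they require local connectivity of $S$, so their assumptions are incomparable with ours.

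For continuous exponential families, Lee, Wibisono and Zampetakis \cite{LWZ23} run SGD on a sublevel set of the untruncated negative log-likelihood. Karatapanis, Kontonis and Tzamos \cite{KKT25} obtain time and query complexity polynomial in $1/\alpha$ for exponential families. The idea of controlling the mass of $S$ through the untruncated likelihood comes from these two papers, and we use it in Sections~\ref{s:region} and~\ref{s:gradient}. A different line of work \cite{KTZ19,LMZ24,VW26} replaces the oracle by structural assumptions on $S$, in continuous settings.

Maximum likelihood in growing dimension has been studied at least since \cite{Por88}. Our localization step follows the self-concordance arguments of \cite{Bac10,OB21}. These arguments bound the error in the Fisher norm, and converting such a bound gives squared Euclidean error $d/(\sigma n)$ rather than $\tau/n$. The comparisons of log-likelihood ratios with Hellinger distance in Lemma~\ref{lem:growth} are in the spirit of \cite{WS95}. We also use subgradient projections as in \cite{Pol69} and a linearization of SGD as in \cite{PJ92}. Our query lower bound builds on the random truncation sets with which \cite{DGTZ18,FKT20} show that some access to $S$ is needed. We combine them with Assouad's method for adaptive measurements, as in \cite{ACD13}.

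\section{Preliminaries}

Let $\Pi_d=\{0,1\}^d$. Logarithms are natural. For $M\succeq0$ we write $\|u\|_M=(u^TMu)^{1/2}$, and $\|M\|$ is the operator norm. For a random variable $X$ we write $\|X\|_{(q)}=(\E|X|^q)^{1/q}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while constants with subscripts are fixed. Running time counts operations on real numbers, Bernoulli draws and oracle calls.

\paragraph{Truncated Boolean Product Distributions.}
For $z\in\R^d$, the distribution $\D(z)$ gives $x\in\Pi_d$ probability $\D(z;x)=e^{z^Tx}/\prod_i(1+e^{z_i})$. Its mean is $p(z)$, and $a(z)$ is the mass it assigns to $S$. Its truncation $\D_S(z)$ is $\D(z)$ conditioned on $S$, with mean $m(z)$ and covariance $H(z)$. The derivatives of
\[
\psi(z)=\log\sum_{y\in S}e^{z^Ty}
\]
are the cumulants of $\D_S(z)$. In particular $\nabla\psi=m$, $\nabla^2\psi=H$, $\nabla\log a=m-p$, and
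\begin{equation}\label{eq:bregman}
\KL(\D_S(z)\,\|\,\D_S(z'))=\psi(z')-\psi(z)-m(z)^T(z'-z).
\end{equation}
We set $\Sigma=H(\zs)$ and $\tau=\tr(\Sigma^{-1})$, and $V$ is the diagonal covariance matrix of $\D(\zs)$. Changing $z_i$ by $t$ changes the variance $p_i(1-p_i)$ by a factor of at most $e^{|t|}$.

\paragraph{Assumptions.} The algorithm is given the numbers $\alpha$ and $\sigma$ below.

\begin{assumption}\label{as:oracle}
We have a membership oracle for $S$.
\end{assumption}
\begin{assumption}\label{as:mass}
$a(\zs)\ge\alpha>0$.
\end{assumption}
\begin{assumption}\label{as:var}
$\Sigma\succeq\sigma I$, with $\sigma>0$.
\end{assumption}

\begin{definition}[{\cite[Assumption~3]{FKT20}}]
A distribution is \emph{$\lambda$-anti-concentrated} if $\Pr[|w^Tx-t|\ge\lambda]\ge\lambda$ for all unit vectors $w$ and all $t\in\R$.
\end{definition}

Taking $t=\E[w^Tx]$ shows that anti-concentration of $\D_S(\zs)$ implies Assumption~\ref{as:var} with $\sigma=\lambda^3$. Since $\Sigma_{ii}\le1/4$, we always have
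\[
\sigma\le1/4,\qquad d\le\tau\le d/\sigma,\qquad\|\Sigma^{-1}\|\le\tau .
\]

\paragraph{Concentration Inequalities.} Besides the bounds of Hoeffding and Chernoff, we use two results.

\begin{fact}[Talagrand \cite{Tal95}]\label{f:tal}
Let $x$ have a product distribution on $\Pi_d$, let $f:\R^d\to\R$ be convex and $1$-Lipschitz, and let $\mu$ be a median of $f(x)$. Then $\Pr[|f(x)-\mu|\ge t]\le4e^{-t^2/4}$ for all $t>0$. Hence $\|f(x)-\mu\|_{(q)}\le C\sqrt q$ for $q\ge1$.
\end{fact}

\begin{fact}[Rudelson {\cite[Theorem~1]{Rud99}}]\label{f:rud}
Let $w_1,\dots,w_n$ be independent copies of a random vector $w$ with $\E[ww^T]=I$. Then
\[
\E\Big\|\frac1n\sum_jw_jw_j^T-I\Big\|\le C\sqrt{\frac{\log n}{n}}\,\big(\E\|w\|_2^{\log n}\big)^{1/\log n},
\]
provided that the right-hand side is less than $1$.
\end{fact}

\section{Boolean Product Distributions Truncated by Sets of Non-Trivial Mass}\label{s:structure}

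In this section Assumptions~\ref{as:mass} and~\ref{as:var} hold, and $L$ is any number with
\[
L\ge\log\frac{16d}{\alpha\sigma}.
\]
In particular $L>4$. We start from the observation that truncation changes high moments by only a constant factor.

\begin{lemma}\label{lem:conc}
Let $f$ be convex and $1$-Lipschitz, let $x\sim\D(z)$ and $y\sim\D_S(z)$, and let $q\ge\max\{2,\log(1/a(z))\}$. Then $\|f(y)-\E f(y)\|_{(q)}\le C\sqrt q$ and $|\E f(y)-\E f(x)|\le C\sqrt q$.
\end{lemma}

\begin{proof}
We have $\D_S(z)\le\D(z)/a(z)$ pointwise and $a(z)^{-1/q}\le e$. So Fact~\ref{f:tal} gives $\|f(y)-\mu\|_{(q)}\le C\sqrt q$. Both $\E f(y)$ and $\E f(x)$ are therefore within $C\sqrt q$ of $\mu$.
\end{proof}

\subsection{The Trace of the Inverse Covariance}

The next lemma expresses that truncation cannot remove much variance from many directions at once.

\begin{lemma}\label{lem:trace}
(i) $\tr(V\Sigma^{-1})\le2d+C\log(2/\alpha)/\sigma$.

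(ii) If $\D_S(\zs)$ is $\lambda$-anti-concentrated, then $\tau\le32d/\lambda+C\log(2/\alpha)/\lambda^4$.
\end{lemma}

\begin{proof}
Write $m=m(\zs)$ and $p=p(\zs)$. The function $f(x)=\sqrt\sigma\,\|x-m\|_{\Sigma^{-1}}$ is convex and $1$-Lipschitz, and its second moment under $\D_S(\zs)$ is $\sigma d$. For $x\sim\D(\zs)$, Fact~\ref{f:tal} and Lemma~\ref{lem:conc} give
\[
\sqrt{\sigma\tr(V\Sigma^{-1})}\le\|f(x)\|_{(2)}\le\E f(x)+C\le\sqrt{\sigma d}+C\sqrt{\log(2/\alpha)} .
\]
This proves (i).

For (ii), anti-concentration in direction $i$, with $t=0$ and $t=1$, gives $\lambda\le m_i\le1-\lambda$. Let $J$ be the set of $i$ with $\min\{p_i,1-p_i\}<\lambda/8$, and let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. If $p_i<\lambda/8$, then
\[
\mathrm{kl}(m_i\|p_i)\ge m_i\log(m_i/p_i)-m_i\ge\lambda,
\]
and the case $1-p_i<\lambda/8$ is symmetric. Since $\D(\zs)$ is a product distribution,
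\[
\sum_i\mathrm{kl}(m_i\|p_i)\le\KL(\D_S(\zs)\,\|\,\D(\zs))\le\log(1/\alpha).
\]
Hence $|J|\le\log(1/\alpha)/\lambda$. Every diagonal entry of $\Sigma^{-1}$ is at most $\lambda^{-3}$, and $V_{ii}\ge\lambda/16$ for $i\notin J$. So $\tau\le|J|/\lambda^3+(16/\lambda)\tr(V\Sigma^{-1})$, and we apply (i) with $\sigma=\lambda^3$.
\end{proof}

\subsection{Stability around the True Parameters}

\begin{definition}
A vector $z$ is \emph{regular} if $a(z)\ge\alpha/2$ and $\frac12\Sigma\preceq H(z)\preceq2\Sigma$.
\end{definition}

At a regular $z$, Lemma~\ref{lem:conc} applies with any $q\ge L$.

\begin{lemma}\label{lem:deriv}
Let $z$ be regular, $y\sim\D_S(z)$ and $\bar y=y-m(z)$. Let $g=\|M\bar y\|_2$ for a matrix $M$ with $d$ columns, and let $X$ be any real function of $y$. Then
\begin{equation}\label{eq:holder}
\|Xg\|_{(2)}\le e\,\|X\|_{(L)}\|g\|_{(2)} .
\end{equation}
Moreover, for all $w,w',h\in\R^d$,
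\begin{align}
|\nabla^3\psi(z)[w,w',h]|&\le C\sqrt L\,\|w\|_\Sigma\|w'\|_\Sigma\|h\|_2,\label{eq:third}\\
|\nabla^4\psi(z)[w,h,h,h]|&\le CL\,\|w\|_\Sigma\|h\|_\Sigma\|h\|_2^2 .\label{eq:fourth}
\end{align}
\end{lemma}

\begin{proof}
We have $\max g\le\sqrt d\,\|M\|$ and $\E g^2\ge\sigma\|M\|^2/2$, so $\max g\le e^{L/2}\|g\|_{(2)}$. If $1/q=1/2-1/L$, then
\[
\|g\|_{(q)}\le\|g\|_{(2)}^{1-2/L}(\max g)^{2/L}\le e\|g\|_{(2)},
\]
and H\"older's inequality gives \eqref{eq:holder}. The two derivatives equal
\[
\E[(w^T\bar y)(w'^T\bar y)(h^T\bar y)]\quad\text{and}\quad\E[(w^T\bar y)(h^T\bar y)^3]-3\,\E[(w^T\bar y)(h^T\bar y)]\,\E[(h^T\bar y)^2].
\]
Lemma~\ref{lem:conc} gives $\|h^T\bar y\|_{(2L)}\le C\sqrt L\|h\|_2$. Split off the factor $w^T\bar y$ by Cauchy--Schwarz. Then use \eqref{eq:holder} with $g=|w'^T\bar y|$ and $X=h^T\bar y$ for the first expectation, and with $g=|h^T\bar y|$ and $X=(h^T\bar y)^2$ for the second. The remaining product is at most $6\|w\|_\Sigma\|h\|_\Sigma\cdot CL\|h\|_2^2$ in absolute value.
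\end{proof}

\begin{lemma}\label{lem:ball}
There is an absolute constant $c_0\in(0,1)$ such that every $z$ with $\|z-\zs\|_2\le r:=c_0/\sqrt L$ is regular.
\end{lemma}

\begin{proof}
Move from $\zs$ at unit speed in a fixed direction $h$. While the current point is regular, $\log a$ has derivative $h^T(m-p)$, which is at most $C\sqrt L$ in absolute value by Lemma~\ref{lem:conc}. By \eqref{eq:third}, the same bound holds for the derivative of $\log(w^THw)$, for every $w\ne0$. For small $c_0$, these logarithms change by at most $1/2<\log2$ along a regular segment of length at most $r$. By continuity, such a segment extends to a longer regular one. So the maximal regular segment has length more than $r$.
\end{proof}

\subsection{The Variance of Quadratic Forms}

\begin{lemma}\label{lem:shell}
Let $z$ be regular, $y\sim\D_S(z)$ and $\bar y=y-m(z)$. If $0\preceq B\preceq2H(z)^{-1}$, then $\Var(\bar y^TB\bar y)\le CL^2\tr B$.
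\end{lemma}

\begin{proof}
Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$. For $0\le s\le\log_2d$, let $B_s$ be the part of the spectral decomposition of $B$ with indices in $[2^s,2^{s+1})$. There are at most $2L$ parts, and $\sum_s2^sb_{2^s}\le2\tr B$.

Put $f_s=\|B_s^{1/2}\bar y\|_2$ and $X_s=f_s-\E f_s$. Lemma~\ref{lem:conc} gives $\|X_s\|_{(L)}\le C\sqrt{Lb_{2^s}}$. The matrix $H(z)^{1/2}B_sH(z)^{1/2}$ has rank at most $2^s$ and norm at most $2$, so its trace $\E f_s^2$ is at most $2^{s+1}$. By \eqref{eq:holder},
\[
\sqrt{\Var(f_s^2)}\le\|f_s^2-(\E f_s)^2\|_{(2)}\le\|X_sf_s\|_{(2)}+\|X_s\|_{(2)}\,\E f_s\le C\sqrt{L\,2^sb_{2^s}} .
\]
Since $\bar y^TB\bar y=\sum_sf_s^2$, the claim follows by summing over $s$ and applying Cauchy--Schwarz.
\end{proof}

\section{Efficient Learnability from Truncated Samples: Lower Bounds}\label{s:lower}

Before giving the algorithm, we determine what it has to pay. We use two standard lemmas, proved in Appendix~\ref{app}. The first is a form of Assouad's lemma. For $\omega\in\{\pm1\}^k$, let $\omega^i$ be $\omega$ with its $i$-th sign reversed.

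\begin{lemma}\label{lem:assouad}
Let $g_1,\dots,g_k$ be nonzero orthogonal vectors with $\sum_i\|g_i\|_2^2=100\eps^2$. Put $\pi_i=\|g_i\|_2^2/(100\eps^2)$ and $z_\omega=z_\circ+\sum_i\omega_ig_i$, for some $z_\circ\in\R^d$. Suppose that an observation has law $\mathcal P_\omega$, and that $\sum_i\pi_i\KL(\mathcal P_\omega\|\mathcal P_{\omega^i})\le1/50$ for every $\omega$. Then for every estimator $\widehat z$ there is an $\omega$ with $\mathcal P_\omega[\|\widehat z-z_\omega\|_2\le\eps]\le0.56$.
\end{lemma}

\begin{lemma}\label{lem:pz}
Let $x,x'$ be independent draws from a distribution on $\Pi_d$, and put $Y_w=w^T(x-x')$ for unit vectors $w$. If $\lambda\le1$, $\E Y_w^2\ge80\lambda$ and $\E Y_w^4\le10\,\E Y_w^2$ for all $w$, then the distribution is $\lambda$-anti-concentrated and its covariance is at least $\lambda I$. Every product distribution satisfies $\E Y_w^4\le\frac52\E Y_w^2$.
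\end{lemma}

Our first bound holds around every instance, even for an estimator that knows $S$ completely.

\begin{theorem}\label{thm:samples}
Let $S$ and $\zs$ satisfy Assumptions~\ref{as:mass} and~\ref{as:var}, and let $\eps\le c/\sqrt{\log(16d/(\alpha\sigma))}$. Suppose that for every $z$ with $\|z-\zs\|_2\le10\eps$, an estimator given $n$ samples from $\D_S(z)$ is within distance $\eps$ of $z$ with probability at least $2/3$. Then $n\ge c\tau/\eps^2$.
\end{theorem}

\begin{proof}
Let $v_i$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $s_i$. Take $z_\circ=\zs$ and $g_i=10\eps\,v_i/\sqrt{\tau s_i}$, so that $\sum_i\|g_i\|_2^2=100\eps^2$. The ball of radius $10\eps$ is regular by Lemma~\ref{lem:ball}. By \eqref{eq:bregman}, the divergence between the laws of $n$ samples under $z_\omega$ and $z_{\omega^i}$ is at most $n\|2g_i\|_\Sigma^2=400n\eps^2/\tau$. Lemma~\ref{lem:assouad} shows that this number must exceed $1/50$.
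\end{proof}

For example, let $S=\Pi_d$ and let every $p_i$ equal $200\lambda\le1/2$. Then $\tau\ge d/(200\lambda)$, and all the distributions in the proof are $\lambda$-anti-concentrated by Lemma~\ref{lem:pz}. So $\Omega(d/(\lambda\eps^2))$ samples are necessary under the assumptions of \cite{FKT20}. We now show that queries cost a further factor $1/\alpha$.

\begin{theorem}\label{thm:queries}
There is an absolute constant $c_2>0$ with the following property. Let $\alpha\le1/50$, $\lambda\le1/400$ and $\log(dn/\alpha)\le c_2\min\{\lambda d,1/\eps^2\}$. Consider an algorithm that uses $n$ samples and at most $Q$ membership queries. Suppose that it estimates $\zs$ within distance $\eps$, with probability at least $2/3$, whenever $a(\zs)\ge\alpha$, $\Sigma\succeq\lambda I$ and $\D_S(\zs)$ is $\lambda$-anti-concentrated. Then $Q\ge c_2d/(\alpha\lambda\eps^2)$.
\end{theorem}

The idea is to draw $S$ at random with a density that cancels the unknown parameters. The samples then reveal almost nothing, and all the information must come from the answers of the oracle, which are rarely positive.

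\begin{proof}
For small $c_2$, the hypothesis implies $\eps\le1/20$ and $1/\lambda\le d$. Call a quantity \emph{negligible} if it is at most $(dn/\alpha)^C\exp(-c\min\{\lambda d,1/\eps^2\})$, with $C$ and $c$ independent of $c_2$. This property is preserved by square roots and by multiplication by $d$, $n$, $1/\alpha$ or $1/\lambda$. For small $c_2$, each negligible quantity below is less than $0.01$.

\emph{The instances.} Let $\nu=\D(z_\circ)$ have all marginals equal to $p=200\lambda$. Let $k=\lfloor d/2\rfloor$, $\gamma^2=50\eps^2/k$ and $g_i=\gamma(e_i-e_{k+i})$ for $i\le k$. Define $z_\omega$ as in Lemma~\ref{lem:assouad}, and put $s_\omega(x)=(z_\omega-z_\circ)^Tx$. This has mean zero under $\nu$. By Jensen's inequality and Hoeffding's lemma, $\D_\omega:=\D(z_\omega)=\nu e^{s_\omega}/Z$ with $1\le Z\le2$, and $\E_\nu e^{2s_\omega}\le4$. Let $\bar s_\omega$ be $s_\omega$ clipped to $[-1,1]$. Put each $x\in\Pi_d$ in $S$ independently with probability
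\[
q_\omega(x)=8\alpha\,e^{-\bar s_\omega(x)}\,\mathbf 1\{\|x\|_1\le2pd\}\le1/2 .
\]

Let $\Gamma=\{x:\|x\|_1\le2pd,\ |s_\omega(x)|\le1\}$. Then $\nu(\Gamma^c)\le e^{-pd/3}+2e^{-1/(50\eps^2)}$, and $\D_\omega(\Gamma^c)\le2\nu(\Gamma^c)^{1/2}$ by Cauchy--Schwarz. Both are negligible. Moreover,
\begin{equation}\label{eq:cancel}
\D_\omega(x)q_\omega(x)=\bar a\,\nu(x)\quad\text{for }x\in\Gamma,\qquad\text{where }\bar a=8\alpha/Z\ge4\alpha .
\end{equation}
Hence, for any $f:\Pi_d\to[0,1]$, the mean of $\sum_{x\in S}\D_\omega(x)f(x)$ differs negligibly from $\bar a\,\E_\nu f$. Its variance is at most $\max_x\D_\omega(x)\le e^{-pd/2}$, which is negligible too.

Apply Chebyshev's inequality to every monomial $f$ of degree at most $4$. Except with negligible probability, $\D_\omega(S)$ is negligibly close to $\bar a$, and all moments of $\D_S(z_\omega)$ of degree at most $4$ are negligibly close to those of $\nu$. Call such an $S$ \emph{typical}. Under $\nu$ we have $\E Y_w^2\ge200\lambda$ and $\E Y_w^4\le\frac52\E Y_w^2$. So, by Lemma~\ref{lem:pz}, the instance $(S,z_\omega)$ satisfies the three conditions of the theorem whenever $S$ is typical.

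\emph{The samples are uninformative.} In the real experiment, we draw $S$ and then $x^{(1)},\dots,x^{(n)}\sim\D_S(z_\omega)$. (If $S$ is empty, the samples are arbitrary.) In the ideal experiment, we draw $x^{(1)},\dots,x^{(n)}\sim\nu$, draw the random set independently, and add the samples to it.

Consider an outcome in which $S$ is typical and the samples are distinct points of $S\cap\Gamma$. The real experiment produces such an outcome except with negligible probability. Its real and ideal probabilities are
\[
\Pr[S]\prod_j\frac{\D_\omega(x^{(j)})}{\D_\omega(S)}\qquad\text{and}\qquad\Pr[S]\prod_j\frac{\nu(x^{(j)})}{q_\omega(x^{(j)})}=\Pr[S]\prod_j\frac{\D_\omega(x^{(j)})}{\bar a},
\]
by \eqref{eq:cancel}. Their ratio $(\bar a/\D_\omega(S))^n$ is negligibly close to $1$. So the two experiments are at negligible total variation distance, and for each $\omega$ the algorithm succeeds in the ideal experiment with probability more than $0.6$.

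\emph{The information in a query.} In the ideal experiment, the law of the samples does not depend on $\omega$. A query at a sample or at a previously queried point has a known answer. Any other query $x$ is answered by a fresh Bernoulli variable with parameter $q_\omega(x)$. Using $\mathrm{kl}(q\|q')\le(q-q')^2/(q'(1-q'))$, we obtain
\[
\sum_{i\le k}\mathrm{kl}\big(q_\omega(x)\,\|\,q_{\omega^i}(x)\big)\le C\alpha\gamma^2\,\mathbf 1\{\|x\|_1\le2pd\}\sum_{i\le k}|x_i-x_{k+i}|\le C\alpha\lambda\eps^2 .
\]
Let $\mathcal P_\omega$ be the law of everything the algorithm sees, including its own coins. By the chain rule, $\frac1k\sum_i\KL(\mathcal P_\omega\|\mathcal P_{\omega^i})\le CQ\alpha\lambda\eps^2/d$ for every $\omega$. Lemma~\ref{lem:assouad} shows that the right-hand side must exceed $1/50$.
\end{proof}

\section{Preconditioned SGD for Learning Truncated Boolean Product Distributions}\label{s:sgd}

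From now on $n$ is the number of samples, $\eps\in(0,1)$, and
\[
L=\log\frac{16dn}{\alpha\sigma\eps}.
\]
Let $\mh$ be the empirical mean. The untruncated and truncated empirical negative log-likelihoods are the convex functions
\begin{equation}\label{eq:likelihoods}
\Phi(z)=\sum_i\log(1+e^{z_i})-\mh^Tz,\qquad F(z)=\psi(z)-\mh^Tz=\Phi(z)+\log a(z).
\end{equation}
The minimizer of $\Phi$ is the vector $z^{(0)}$ with $z^{(0)}_i=\log\frac{\mh_i}{1-\mh_i}$. We define
\[
\kappa(z)=\max\{\Phi(z)-\Phi(z^{(0)}),\ \|z\|_\infty\},\qquad\K=\{z:\kappa(z)\le3L\}.
\]
The function $\kappa$ is convex and can be evaluated without the oracle. At every $z$, either $p(z)-\mh$ or a signed standard basis vector is a subgradient of $\kappa$, and we always use a subgradient of this form. In Algorithm~\ref{alg}, $c_\star$ is a small and $C_\star$ a large absolute constant.

\begin{algorithm}[ht]
\caption{Preconditioned SGD with capped rejection sampling}\label{alg}
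\begin{algorithmic}[1]
\Procedure{Estimate}{$x^{(1)},\dots,x^{(n)};\alpha,\sigma,\eps$}
\State $\mh\gets\frac1n\sum_jx^{(j)}$, \quad $A\gets\frac1n\sum_j(x^{(j)}-\mh)(x^{(j)}-\mh)^T$
\If{$A\not\succeq\frac\sigma2I$} \Return failure \EndIf
\State $\eta\gets c_\star\min\{\sigma/(dL^3),\ \eps^2/\tr(A^{-1})\}$, \quad $N\gets\lceil12\log(1/\eta)/\alpha\rceil$
\State $T_0\gets\lceil C_\star L^2\log(1/\eta)/\eta\rceil$, \quad $T\gets T_0+\lceil8\log(1/\eta)/\eta\rceil$
\For{$t=0,\dots,T-1$}
\State Draw $N$ points from $\D(z^{(t)})$ and let $y$ be the first one in $S$
\If{there is none} draw a fresh $y\sim\D(z^{(t)})$ \EndIf
\State $z^{(t+1)}\gets\textsc{Repair}\big(z^{(t)}-\eta A^{-1}(y-\mh)\big)$
\EndFor
\State \Return $\widehat z=z^{(T)}$
\EndProcedure
\Procedure{Repair}{$z$}
\While{$\kappa(z)>3L$}
\State $z\gets z-L\,A^{-1}g/\|g\|_{A^{-1}}^2$, where $g$ is a subgradient of $\kappa$ at $z$
\EndWhile
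\State \Return $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{as:oracle}--\ref{as:var} hold, and let $n\ge C_0L^2\tau$. With probability at least $0.99$, Algorithm~\ref{alg} returns $\widehat z$ such that
\[
\|\widehat z-\zs\|_2\le C\sqrt{\frac\tau n}+\eps,\qquad D_{TV}(\D(\widehat z),\D(\zs))\le C\sqrt{\frac{d+\log(2/\alpha)/\sigma}{n}}+\eps,
\]
and it makes
\[
O\Big(\frac{L^4}{\alpha}\Big(\frac\tau{\eps^2}+\frac{L^3d}{\sigma}\Big)\Big)
\]
membership queries. Its running time is always $O(nd^2)+\poly(d,1/\sigma,1/\eps,L)/\alpha$.
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:oracle}--\ref{as:var}, $O(\tau(\eps^{-2}+\log^2\frac d{\alpha\sigma}))$ samples suffice for Algorithm~\ref{alg} to estimate $\zs$ within distance $\eps$ with probability $0.99$. If $\D_S(\zs)$ is $\lambda$-anti-concentrated, then with probability $0.99$ and in time $\poly(d,1/\lambda,1/\eps,\log(1/\alpha))/\alpha$ we can:
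\begin{enumerate}
\item[(i)] estimate $\zs$ within distance $\eps$ from
$O\Big(\big(\frac d\lambda+\frac{\log(2/\alpha)}{\lambda^4}\big)\big(\frac1{\eps^2}+\log^2\frac{d}{\alpha\lambda}\big)\Big)$ samples;
\item[(ii)] learn $\D(\zs)$ within total variation distance $\eps$ from
$O\Big(\frac{d+\log(2/\alpha)/\lambda^3}{\eps^2}\Big)+\tO\big(\frac d\lambda+\frac1{\lambda^4}\big)$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps/2$. Since $\tau\le d/\sigma$ and $\log(1/\eps)\le1/\eps$, the condition $n\ge C_0L^2\tau$ holds whenever $n\ge C\tau(\eps^{-2}+\log^2\frac d{\alpha\sigma})$ with $C$ large. For (i) and (ii), take $\sigma=\lambda^3$ and bound $\tau$ by Lemma~\ref{lem:trace}(ii).
\end{proof}

If the marginals $p_i$ are bounded away from $0$ and $1$, then Lemma~\ref{lem:trace}(i) gives $\tau=O(d+\log(2/\alpha)/\sigma)$. In that case $\tO(d/\eps^2)$ samples suffice for every $\sigma\ge1/d$. As usual, the failure probability of parameter estimation can be reduced to $\delta$ by making $O(\log(1/\delta))$ independent runs and returning an output whose median distance to the others is smallest. This at most triples the error.

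Two points remain open. We do not know whether the exponent $4$ in the dimension-free term of Lemma~\ref{lem:trace}(ii) is best possible; a better bound on $\tau$ would apply to the same algorithm. Also, our query bound is shown to be tight only in the worst case over instances with given $d$, $\alpha$ and $\sigma$, in the range of Theorem~\ref{thm:queries}.

\subsection{Preconditioned SGD: Algorithm's Description}

The samples are used only to compute $\mh$ and $A$. The rest of the algorithm minimizes $F$, whose gradient at $z$ is $m(z)-\mh$. When rejection sampling succeeds, $y-\mh$ is an unbiased estimate of this gradient. When it fails, $y-\mh$ is an unbiased estimate of $\nabla\Phi(z)=p(z)-\mh$. Thus a step never costs more than $N$ queries, however small $a(z)$ is. Multiplication by $A^{-1}$ makes progress equally fast in all directions. Finally, \textsc{Repair} plays the role of a projection onto $\K$.

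\section{Preconditioned SGD: Theoretical Analysis}

We prove Theorem~\ref{thm:main} in the following steps.
\begin{itemize}
\item \textbf{Preconditioner.} The matrix $A$ is within a factor $2$ of $\Sigma$ (Section~\ref{s:init}).
\item \textbf{Statistical error.} The function $F$ has a minimizer $\zeta$ within distance $O(\sqrt{\tau/n})$ of $\zs$ (Section~\ref{s:mle}).
\item \textbf{Feasible region.} The set $\K$ contains a neighborhood of $\zeta$, and \textsc{Repair} never moves away from $\zeta$ (Section~\ref{s:region}).
\item \textbf{Quadratic growth.} On $\K$, the function $F$ grows quadratically around $\zeta$ (Section~\ref{s:growth}).
\item \textbf{Biased gradients.} The progress of a step pays for all but $O(d)$ of its variance (Section~\ref{s:gradient}).
\item \textbf{Convergence.} The last iterate is within distance $\eps$ of $\zeta$ (Section~\ref{s:conv}).
\end{itemize}

\subsection{Initialization Lemma}\label{s:init}

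Put $\bar x_j=x^{(j)}-m(\zs)$ and $Y_j=\|\bar x_j\|_{\Sigma^{-1}}$. Then $Y_j$ is a convex $\sqrt\tau$-Lipschitz function of $x^{(j)}$, and $\E Y_j^2=d\le\tau$. By Lemma~\ref{lem:conc},
\begin{equation}\label{eq:Y}
\|Y_j\|_{(L)}\le C\sqrt{L\tau}.
\end{equation}

\begin{lemma}\label{lem:A}
With probability at least $0.999$, we have $\frac12\Sigma\preceq A\preceq2\Sigma$.
\end{lemma}

\begin{proof}
Let $w_j=\Sigma^{-1/2}\bar x_j$, with average $\bar w$. Then $\Sigma^{-1/2}A\Sigma^{-1/2}=\frac1n\sum_jw_jw_j^T-\bar w\bar w^T$ and $\E\|\bar w\|_2^2=d/n$. Since $\log n\le L$, Fact~\ref{f:rud} and \eqref{eq:Y} give
\[
\E\|\Sigma^{-1/2}A\Sigma^{-1/2}-I\|\le CL\sqrt{\tau/n}+d/n\le C/\sqrt{C_0}.
\]
For large $C_0$, the claim follows from Markov's inequality.
\end{proof}

\subsection{Error of the Maximum Likelihood Estimator}\label{s:mle}

\begin{lemma}\label{lem:mle}
With probability at least $0.995$, there is a $\zeta$ with $m(\zeta)=\mh$ and $\|\zeta-\zs\|_2\le r/2$ such that
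\[
\|\zeta-\zs\|_M^2\le C\tr(M\Sigma^{-1})/n\qquad\text{for }M=I\text{ and }M=V .
\]
\end{lemma}

\begin{proof}
Put $\gamma=L^2\tau/n\le1/C_0$. The constants $C$ below do not depend on $C_0$, which we take large. We construct a point $z_n$ that nearly solves $m(z)=\mh$, and then pass to an exact solution.

\emph{The martingale.} Let $z_0=\zs$ and $z_j=z_{j-1}+h_j$, where
\[
h_j=\begin{cases}\frac1nH(z_{j-1})^{-1}\bar x_j&\text{if }\|z_{j-1}-\zs\|_2\le r/2,\\0&\text{otherwise.}\end{cases}
\]
Call step $j$ \emph{active} in the first case. Then $z_{j-1}$ is regular by Lemma~\ref{lem:ball}. Let $\E_{j-1}$ denote expectation given the first $j-1$ samples. We have $\E_{j-1}h_j=0$ and $\|h_j\|_\Sigma\le2Y_j/n$. At an active step,
\begin{equation}\label{eq:Bj}
n^2\,\E_{j-1}[h_jh_j^T]=B_j:=H(z_{j-1})^{-1}\Sigma H(z_{j-1})^{-1}\preceq2H(z_{j-1})^{-1}\preceq4\Sigma^{-1}.
\end{equation}
Therefore
\begin{equation}\label{eq:mart}
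\E\|z_n-\zs\|_M^2=\E\sum_j\|h_j\|_M^2\le4\tr(M\Sigma^{-1})/n .
\end{equation}

\emph{The second-order terms.} Let $\Delta_j$ be the vector $\nabla^3\psi(z_{j-1})[\,\cdot\,,h_j,h_j]$. At an active step, let $\bar y$ be a centered draw from $\D_S(z_{j-1})$. For every $w$, Lemma~\ref{lem:shell} and \eqref{eq:Bj} give
\[
w^T\E_{j-1}\Delta_j=n^{-2}\Cov(w^T\bar y,\ \bar y^TB_j\bar y)\le Cn^{-2}\|w\|_\Sigma\,L\sqrt\tau .
\]
Hence we always have
\begin{equation}\label{eq:drift}
\Big\|\sum_j\E_{j-1}\Delta_j\Big\|_{\Sigma^{-1}}\le CL\sqrt\tau/n=C\sqrt{\gamma/n}.
\end{equation}
By \eqref{eq:third}, $\|\Delta_j\|_{\Sigma^{-1}}\le C\sqrt L\,Y_j\|h_j\|_2/n$. We apply \eqref{eq:holder} at $\zs$, with $X=Y_j$ and $g=\|h_j\|_2$. Together with \eqref{eq:Y} and \eqref{eq:Bj}, this gives $\E_{j-1}\|\Delta_j\|_{\Sigma^{-1}}^2\le CL^2\tau^2/n^4$. So
\begin{equation}\label{eq:fluct}
\E\Big\|\sum_j(\Delta_j-\E_{j-1}\Delta_j)\Big\|_{\Sigma^{-1}}^2\le CL^2\tau^2/n^3\le C\gamma/n .
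\end{equation}

\emph{An approximate solution.} Apply Markov's inequality to \eqref{eq:mart} and \eqref{eq:fluct}, and note that $\Pr[Y_j>e^3\|Y_j\|_{(L)}]\le e^{-3L}\le10^{-5}/n$. With probability at least $0.995$, all of the following hold, for $M\in\{I,V\}$:
\begin{gather*}
\|z_n-\zs\|_M^2\le C\tr(M\Sigma^{-1})/n,\qquad\sum_j\|h_j\|_2^2\le C\tau/n,\\
\max_jY_j\le C\sqrt{L\tau},\qquad\Big\|\sum_j\Delta_j\Big\|_{\Sigma^{-1}}\le C\sqrt{\gamma/n}.
\end{gather*}
The last bound also uses \eqref{eq:drift}. Assume that this event occurs. Then $\|z_n-\zs\|_2\le r/4$. The sequence stops for good once it leaves the ball of radius $r/2$, so every step was active. Also $\|h_j\|_2\le\sqrt\tau\|h_j\|_\Sigma\le C\tau\sqrt L/n\le r/2$, so every segment $[z_{j-1},z_j]$ is regular. By Taylor's theorem and \eqref{eq:fourth},
\[
m(z_j)-m(z_{j-1})=\tfrac1n\bar x_j+\tfrac12\Delta_j+\rho_j,\qquad\|\rho_j\|_{\Sigma^{-1}}\le CL\|h_j\|_\Sigma\|h_j\|_2^2 .
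\]
The norms of the $\rho_j$ sum to at most $C(L\tau)^{3/2}/n^2\le C\sqrt{\gamma/n}$. Since $\frac1n\sum_j\bar x_j=\mh-m(\zs)$, summing over $j$ yields
\[
\|\nabla F(z_n)\|_{\Sigma^{-1}}=\|m(z_n)-\mh\|_{\Sigma^{-1}}\le C\sqrt{\gamma/n}\le1/\sqrt n .
\]

\emph{The exact solution.} The ellipsoid $\{z:\|z-z_n\|_\Sigma\le5/\sqrt n\}$ has Euclidean radius at most $5\sqrt{\tau/n}\le r/4$, so it is regular. On its boundary,
\[
F(z)-F(z_n)\ge-\|z-z_n\|_\Sigma/\sqrt n+\tfrac14\|z-z_n\|_\Sigma^2>0 .
\]
Thus $F$ has a local minimizer $\zeta$ in its interior, and $m(\zeta)=\mh$. Finally, $\|\zeta-z_n\|_M^2\le\tr(M\Sigma^{-1})\|\zeta-z_n\|_\Sigma^2\le25\tr(M\Sigma^{-1})/n$.
\end{proof}

In the rest of the analysis we fix samples for which the conclusions of Lemmas~\ref{lem:A} and~\ref{lem:mle} hold. Then $\zeta$ minimizes $F$, the ball of radius $r/2$ around $\zeta$ is regular, and
\[
A\succeq\tfrac\sigma2I,\qquad\tfrac14A\preceq H(z)\preceq4A\quad\text{for every regular }z .
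\]
We write $G(z)=F(z)-F(\zeta)$. By \eqref{eq:bregman} and \eqref{eq:likelihoods},
\begin{equation}\label{eq:G}
G(z)=\KL(\D_S(\zeta)\,\|\,\D_S(z)),\qquad\Phi(z)-\Phi(\zeta)=G(z)+\log\frac{a(\zeta)}{a(z)} .
\end{equation}

\subsection{The Feasible Region}\label{s:region}

\begin{lemma}\label{lem:region}
(i) $\kappa(z^{(0)})\le L$ and $\kappa(\zeta)\le L$.

(ii) If $\|z-\zeta\|_2\le r/2$ and $\|z-\zeta\|_\Sigma\le1$, then $z\in\K$.

(iii) If $\kappa(z')\le L$, then each iteration of \textsc{Repair} decreases $\|z-z'\|_A^2$ by at least $\sigma/d$.
\end{lemma}

\begin{proof}
(i) We have $\mh_i(1-\mh_i)=A_{ii}\ge\sigma/2$, so $\|z^{(0)}\|_\infty\le L$. Next, $p_i(\zeta)\ge a(\zeta)\mh_i\ge\alpha\sigma/4$, and the same bound holds for $1-p_i(\zeta)$. So $\|\zeta\|_\infty\le L$. Applying \eqref{eq:G} at $z^{(0)}$ gives $\Phi(\zeta)-\Phi(z^{(0)})\le\log(2/\alpha)\le L$.

(ii) The segment $[\zeta,z]$ is regular, so $G(z)\le1$ and $a(z)\ge\alpha/2$. By \eqref{eq:G} and (i), $\Phi(z)-\Phi(z^{(0)})\le2L+1$. Also $\|z\|_\infty\le L+1$.

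(iii) By convexity, $g^T(z-z')\ge\kappa(z)-\kappa(z')\ge2L$. Expanding the square shows that the decrease is at least $3L^2/\|g\|_{A^{-1}}^2$, and $\|g\|_{A^{-1}}^2\le2d/\sigma$.
\end{proof}

\subsection{Quadratic Growth of the Negative Log-Likelihood}\label{s:growth}

We use two elementary inequalities, checked in Appendix~\ref{app}. For $b\ge1$ and $w\ge-b$,
\begin{align}
e^w-1-w&\ge w^2/(2+b),\label{eq:el1}\\
e^{-w/b}-1+(e^w-1)/b&\le C(e^{w/2}-1)^2 .\label{eq:el2}
\end{align}

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Every $z\in\K$ satisfies $G(z)\ge c\|z-\zeta\|_A^2/L^2$.
\end{lemma}

\begin{proof}
Put $u=z-\zeta$. Unmarked expectations are over $y\sim\D_S(\zeta)$, and we recall that $\D_S(\zeta)\le e^L\D(\zeta)$ pointwise. Define
\[
U(y)=\log\frac{\D(z;y)}{\D(\zeta;y)}=\sum_iU_i(y_i),\qquad W=U+\log\frac{a(\zeta)}{a(z)}\ge U-L,
\]
where $U_i$ is the log-ratio of the $i$-th marginals. On $S$, $W$ is the log-ratio of the truncated distributions. Hence $\E e^W=1$ and $G(z)=\E[e^W-1-W]$. We first show that $W$ is rarely below $-CL^2$.

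Let $\beta_i=\E_{\D(\zeta)}(e^{U_i/2}-1)^2$. Since $\E_{\D(\zeta)}e^{U_i}=1$, we have $\E_{\D(\zeta)}e^{U_i/2}=1-\beta_i/2$. Since $m(\zeta)=\mh$ and $z^{(0)}$ minimizes $\Phi$, we have $\E U=\Phi(\zeta)-\Phi(z)\ge-3L$. By Jensen's inequality and independence under $\D(\zeta)$,
\[
e^{-3L/2}\le\E e^{U/2}\le e^L\prod_i(1-\beta_i/2),\qquad\text{so}\qquad\sum_i\beta_i\le5L .
\]
As $\|z\|_\infty\le3L$, each $U_i$ is at least $-\log(1+e^{3L})\ge-4L$. So \eqref{eq:el2} gives $\E_{\D(\zeta)}e^{-U_i/(4L)}\le1+C\beta_i$. Multiplying over $i$ and passing to $\D_S(\zeta)$, we get $\E e^{-W/(4L)}\le e^{CL}$. By Markov's inequality, there is a $b$ with $1\le b\le CL^2$ such that
\[
\Pr[W<-b]\le e^{-L}\le\sigma/(16d).
\]

The variable $W$ equals $u^Ty$ plus a constant, so $\Var W=\|u\|_{H(\zeta)}^2\ge\sigma\|u\|_2^2/2$. An independent copy $W'$ therefore satisfies $(W-W')^2\le d\|u\|_2^2\le(2d/\sigma)\Var W$. Splitting according to whether both copies are at least $-b$,
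\[
2\Var W=\E(W-W')^2\le4\,\E[W^2\mathbf 1\{W\ge-b\}]+\tfrac14\Var W .
\]
Since $e^w-1-w\ge0$ for all $w$, inequality \eqref{eq:el1} gives
\[
G(z)\ge\frac{\E[W^2\mathbf 1\{W\ge-b\}]}{2+b}\ge\frac{\Var W}{4(2+b)}\ge\frac{\|u\|_A^2}{16(2+b)} .\qedhere
\]
\end{proof}

\subsection{Biased Estimation of the Gradient}\label{s:gradient}

At the point $z$, the vector $y$ chosen by Algorithm~\ref{alg} has law $(1-\theta)\D_S(z)+\theta\D(z)$, where $\theta=(1-a(z))^N$. By the choice of $N$,
\begin{equation}\label{eq:theta}
a(z)\ge\alpha/6\quad\Longrightarrow\quad\theta\le\eta^2 .
\end{equation}

\begin{lemma}[Progress and Variance of a Step]\label{lem:gradient}
For every $z\in\R^d$, the vector $v=y-\mh$ satisfies
\[
(z-\zeta)^T\E v\ge G(z)+\theta-(L+1)\eta^2,\qquad\E\|v\|_{A^{-1}}^2\le8d+\frac{4d}\sigma\,(G(z)+\theta).
\]
\end{lemma}

\begin{proof}
We have $\E v=(1-\theta)\nabla F(z)+\theta\nabla\Phi(z)$. By convexity and \eqref{eq:G},
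\[
(z-\zeta)^T\E v\ge(1-\theta)G(z)+\theta(\Phi(z)-\Phi(\zeta))=G(z)+\theta\log\frac{a(\zeta)}{a(z)} .
\]
If $a(z)<\alpha/6$, the logarithm is at least $\log3>1$. Otherwise it is at least $-L$, and \eqref{eq:theta} applies. This proves the first claim.

The function $f(y)=\|y-\mh\|_{A^{-1}}^2$ takes values in $[0,2d/\sigma]$. Its mean under $\D_S(\zeta)$ is $\tr(A^{-1}H(\zeta))\le4d$. Any two distributions $P,P'$ satisfy $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ pointwise, and $\sum_y(\sqrt{P'(y)}-\sqrt{P(y)})^2\le\KL(P\|P')$. So, by \eqref{eq:G}, the mean of $f$ under $\D_S(z)$ is at most $8d+(4d/\sigma)G(z)$. The untruncated draw contributes at most $2d\theta/\sigma$.
\end{proof}

\subsection{Analysis of SGD}\label{s:conv}

Put $u_t=z^{(t)}-\zeta$ and $\bar r=\sqrt{c_1\sigma/L}$. The small absolute constant $c_1$ is fixed in the proof of Lemma~\ref{lem:last}, and $c_\star$ is chosen after it. Let $\E_t$ denote expectation given the run up to $z^{(t)}$. For $t\ge T_0$, let $\mathcal E_t$ be the event that $\|u_s\|_A\le\bar r$ for all $T_0\le s\le t$.

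\begin{lemma}\label{lem:local}
$\Pr[\mathcal E_T]\ge0.999$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:region}, all iterates lie in $\K$, and \textsc{Repair} does not increase the $A$-distance to $\zeta$. We have $\eta\le\sigma/(4d)$ and $2(L+1)\eta\le1$. So Lemmas~\ref{lem:gradient} and~\ref{lem:growth} give
\begin{align*}
\E_t\|u_{t+1}\|_A^2&\le\|u_t\|_A^2-2\eta\,u_t^T\E_tv+\eta^2\,\E_t\|v\|_{A^{-1}}^2\\
&\le\|u_t\|_A^2-\eta\,G(z^{(t)})+9\eta^2d\ \le\ (1-c\eta/L^2)\|u_t\|_A^2+9\eta^2d .
\end{align*}
Initially $\|u_0\|_A^2\le\tr(A)\|u_0\|_2^2\le L^2d^2\le\eta^{-2}$. For large $C_\star$, it follows that $\E\|u_{T_0}\|_A^2\le C\eta dL^2$.

For $T_0\le t\le T$, the process $\|u_t\|_A^2+9\eta^2d(T-t)$ is a nonnegative supermartingale. Its initial mean is at most $C\eta d(L^2+\log(1/\eta))$. This expression increases with $\eta$, and $\eta\le c_\star\sigma/(dL^3)$. So the mean is at most
\[
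Cc_\star(1+\log(1/c_\star))\,\sigma/L\le\bar r^2/1000
\]
for small $c_\star$. The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

Converting the bound on $\|u_t\|_A$ to the Euclidean norm would require about $d/(\sigma\eps^2)$ steps. To obtain $\tau/\eps^2$, we separate the noise from the nonlinear part of the recursion.

\begin{lemma}\label{lem:last}
$\Pr[\|u_T\|_2\le\eps]\ge0.998$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal E_t$ holds. The next gradient step has $A$-norm at most $\eta\sqrt{2d/\sigma}\le\bar r$. For small $c_1$, every point within $A$-distance $2\bar r$ of $\zeta$ satisfies the hypotheses of Lemma~\ref{lem:region}(ii). So $z^{(t)}$ is regular, $\theta\le\eta^2$, and \textsc{Repair} does nothing at this step. Write $v=H(\zeta)u_t+R_t+\xi_t$, where $\xi_t=v-\E_tv$ and
\[
R_t=\big[m(z^{(t)})-m(\zeta)-H(\zeta)u_t\big]+\theta\big[p(z^{(t)})-m(z^{(t)})\big].
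\]
Then $\E_t[\xi_t\xi_t^T]\preceq H(z^{(t)})+\theta dI\preceq5A$. By Taylor's theorem and \eqref{eq:third}, for small $c_1$,
\begin{equation}\label{eq:R}
\|R_t\|_{A^{-1}}\le C\sqrt L\,\bar r\,\|u_t\|_2+\eta^2\sqrt{2d/\sigma}\le\tfrac1{12}\sqrt\sigma\,\|u_t\|_2+\sqrt{\sigma\eta}.
\end{equation}

Let $J=I-\eta A^{-1}H(\zeta)$. The matrix $A^{1/2}JA^{-1/2}$ is symmetric, with eigenvalues in $[0,1-\eta/4]$. Define $w_{T_0}=0$ and $w_{t+1}=Jw_t-\eta A^{-1}\xi_t\mathbf 1_{\mathcal E_t}$. The noise terms are martingale differences, so
\[
A^{1/2}\,\E[w_tw_t^T]\,A^{1/2}\preceq5\eta^2\sum_{j\ge0}(1-\eta/4)^{2j}I\preceq20\eta I .
\]
Hence $\E\|w_t\|_2\le\bar w:=\sqrt{20\eta\tr(A^{-1})}$. Note that $\sqrt\eta\le\bar w\le\sqrt{20c_\star}\,\eps$.

Let $s_t=u_t-w_t$. On $\mathcal E_t$ we have $s_{t+1}=Js_t-\eta A^{-1}R_t$. Since $\|u_t\|_2\le\sqrt{2/\sigma}\|s_t\|_A+\|w_t\|_2$, inequality \eqref{eq:R} gives
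\[
\|s_{t+1}\|_A\le(1-\eta/8)\|s_t\|_A+\eta\sqrt\sigma\,(\|w_t\|_2+\sqrt\eta).
\]
We iterate this on $\mathcal E_T$, using $\|s_{T_0}\|_A\le\bar r$ and $(1-\eta/8)^{T-T_0}\le\eta$. Taking expectations,
\[
\E[\|s_T\|_A\mathbf 1_{\mathcal E_T}]\le\eta\bar r+16\sqrt\sigma\,\bar w\le17\sqrt\sigma\,\bar w .
\]
Therefore $\E[\|u_T\|_2\mathbf 1_{\mathcal E_T}]\le26\bar w\le\eps/1000$ for small $c_\star$. Markov's inequality and Lemma~\ref{lem:local} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:A}, \ref{lem:mle} and~\ref{lem:last} hold together with probability at least $0.99$. The Euclidean bound then follows from the triangle inequality.

The variances of the coordinates of $\D(z)$ are always at most $1/4$, and on the segment $[\zs,\zeta]$ they are at most $2V_{ii}$. So \eqref{eq:bregman}, applied with $S=\Pi_d$, gives
\[
\KL(\D(\zs)\,\|\,\D(\zeta))\le\|\zeta-\zs\|_V^2\le C\tr(V\Sigma^{-1})/n,\qquad\KL(\D(\zeta)\,\|\,\D(\widehat z))\le\eps^2/8 .
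\]
Pinsker's inequality and Lemma~\ref{lem:trace}(i) give the bound in total variation distance.

Since $\tr(A^{-1})\le2\tau$, we have $1/\eta=O(\tau/\eps^2+L^3d/\sigma)$ and $\log(1/\eta)=O(L)$. The number of queries is at most $TN=O(L^4/(\alpha\eta))$.

For the running time we use only $A\succeq\frac\sigma2I$, which the algorithm checks. This condition gives $T\le\poly(d,1/\sigma,1/\eps,L)$ and $N=O(L/\alpha)$. It is also all that we used to prove $\kappa(z^{(0)})\le L$ and Lemma~\ref{lem:region}(iii). Each call to \textsc{Repair} starts within $A$-distance $1$ of $\K$, hence within $A$-distance $O(dL)$ of $z^{(0)}$. So it ends after $O(d^3L^2/\sigma)$ iterations.
\end{proof}

\appendix
\section{Appendix: Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Let $\omega$ be uniform, and let $\widehat\omega_i\in\{\pm1\}$ be the sign of $g_i^T(\widehat z-z_\circ)$. Put $X=\sum_i\pi_i\mathbf 1\{\widehat\omega_i\ne\omega_i\}\in[0,1]$. By orthogonality, $\|\widehat z-z_\omega\|_2^2\ge100\eps^2X$, so success implies $X\le0.01$. Pairing $\omega$ with $\omega^i$, and using the inequalities of Pinsker and Jensen,
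\[
\E X\ge\frac12\Big(1-\E_\omega\sum_i\pi_iD_{TV}(\mathcal P_\omega,\mathcal P_{\omega^i})\Big)\ge\frac12\Big(1-\frac1{10}\Big)=0.45 .
\]
So the failure probability, averaged over $\omega$, is at least $0.44$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pz}]
The variance of $w^Tx$ is $\E Y_w^2/2\ge\lambda$. By the Paley--Zygmund inequality,
\[
\Pr[Y_w^2\ge\E Y_w^2/2]\ge\frac{(\E Y_w^2)^2}{4\,\E Y_w^4}\ge2\lambda .
\]
On this event $|Y_w|\ge2\lambda$, so for any $t$ at least one of $w^Tx$ and $w^Tx'$ is at distance at least $\lambda$ from $t$. A union bound gives anti-concentration. For a product distribution, the differences $x_i-x_i'$ are independent, symmetric and in $\{0,\pm1\}$. Hence $\E Y_w^4\le\E Y_w^2+3(\E Y_w^2)^2$, and $\E Y_w^2\le1/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:el1} and \eqref{eq:el2}]
For $w\ge0$, the left side of \eqref{eq:el1} is at least $w^2/2$. For $w=-t<0$, it suffices to show $e^{-t}-1+t\ge t^2/(2+t)$, that is, $(2+t)e^{-t}\ge2-t$. This holds because the left side is convex on $t\ge0$ and the right side is its tangent at $0$.

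For \eqref{eq:el2}, we consider three ranges. On $[-1,1]$, the left side and its derivative vanish at $0$ and its second derivative is at most $2e$. So it is at most $ew^2$, while $(e^{w/2}-1)^2\ge cw^2$. On $[-b,-1]$, the left side is at most $e-1$, while $(e^{w/2}-1)^2\ge(1-e^{-1/2})^2$. For $w\ge1$, the left side is at most $e^w$, while $(e^{w/2}-1)^2\ge(1-e^{-1/2})^2e^w$.
\end{proof}

\end{document}
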